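\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Corollary]{corollary}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Remark]{remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}

\title{Closed-loop guarantees for online POMDP planning\\ with a fixed number of weighted particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
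Online solvers for partially observable Markov decision processes with continuous observations represent beliefs by a few weighted particles. The general guarantees for these solvers require accurate value estimates, which can take a number of particles exponential in the information that the observations carry. This paper shows that an agent that replans does not need accurate estimates. We study particle filter trees that draw $m$ particles from the current belief at every step, do not resample inside the tree, and are searched to a fixed accuracy. Suppose that the action set $\A$ is finite and that the goal can be reached in $B$ expected steps from every reachable belief. We prove that with depth $O(B)$ and $m=O(B^2\log|\A|)$ the agent reaches the goal in $O(B+B^2I)$ expected steps, where $I$ is the information it actually gains. For $N$ hidden states with deterministic dynamics, $I\le\log N$, whatever the sensor. A companion bound covers discounted problems with bounded costs. Explicit problems show that, for this planner, the particle count and the price of $B^2$ steps per nat are both optimal up to constant factors, and that multinomial resampling inside the tree destroys the guarantee.
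\end{abstract}

\section{Introduction}

An agent in a partially observable Markov decision process (POMDP) must often spend time on information before it can make progress. Consider an agent facing two doors. The right door leads to the goal, the wrong one causes a delay of 100 steps, and asking which is which takes five steps. A planner that expects the state to be revealed after its next step, which is the QMDP approximation \citep{littman}, prefers to wait for one step. It then replans and waits again, forever.

\citet{sunberg} proved that a progressively widened tree search with unweighted particles converges to the QMDP values when observations are continuous, because every belief in the tree collapses to one particle. They proposed two algorithms that weight particles by the observation likelihood, POMCPOW and particle filter trees with double progressive widening (PFT-DPW). Both gathered information in experiments, PFT-DPW with just 20 particles per belief. The analysis of the algorithms was left open.

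Later work justified weighting by showing that, with enough particles, the beliefs in the tree do not collapse and the value estimates are accurate \citep{lim20,lim23}. The number of particles in these results is exponential in the information carried by the observations, and accuracy does require this in the worst case. When the initial uncertainty is large and the sensor is precise, a small weighted belief collapses too. The accuracy results then say nothing about whether the agent will wait forever.

This paper gives a guarantee that holds even when the beliefs in the tree collapse. The reason is that a weighted belief can only degenerate when an observation is informative. The planner is too optimistic about the future, and at each step part of that optimism is disappointed. We show that the disappointment is bounded by a small sampling term plus a term that depends on the information the agent gains \emph{in the real environment} on that step. Every step therefore makes progress or gains information.

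Our results concern particle filter trees that start from samples of the current belief, do not resample, and are searched to a fixed accuracy. Let $\A$ be a finite action set, and let $B$ bound the optimal expected time to the goal from every reachable belief. With depth $O(B)$ and $O(B^2\log|\A|)$ particles, the expected time to the goal is at most four times optimal plus $O(B^2)$ steps for each nat gained (Theorem~\ref{thm:goal}). Information thus enters the cost linearly and does not enter the particle count at all. If the hidden dynamics are deterministic, the extra time is $O(B^2\log N)$ for $N$ hidden states, and it is linear in the dimension for a bounded continuous state seen through a Lipschitz sensor with Gaussian noise. Theorem~\ref{thm:disc} gives the corresponding statement for discounted problems.

Both quantities are sharp for this planner. With a small constant times $B^2\log|\A|$ particles, there is no bound in terms of $B$ and the information alone (Theorem~\ref{thm:keypad}). For every particle count, there is a problem in which irrelevant information arriving at $O(1/B^2)$ nats per step stalls the agent for a time exponential in that count. If the tree uses multinomial resampling, the same can happen with no such information (Theorem~\ref{thm:radio}).

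The rest of the paper has five sections. Section~\ref{sec:prior} reviews earlier guarantees, and Section~\ref{sec:background} fixes the model. Section~\ref{sec:algorithms} describes the planner, its guarantees and its requirements. Section~\ref{sec:hard} presents the problems on which it fails, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

\section{Prior Work} \label{sec:prior}

Sparse sampling \citep{kearns} showed that the cost of online planning need not depend on the size of the state space. POMCP \citep{silver} and DESPOT \citep{somani} brought sampled trees to large POMDPs. The guarantee for DESPOT requires the number of scenarios to grow with the size of a good policy. So does the guarantee of \citet{wang} for planning with sampled models.

For continuous observations, \citet{lim20} proved that a weighted form of sparse sampling is accurate. The closest work to ours is that of \citet{lim23}, who compare a POMDP with the particle belief MDP that particle filter trees solve. They bound the error in the values and deduce a closed-loop guarantee. Their assumption is a bound $d_\infty$ on the ratio of the posterior to the prior density of state trajectories, and their particle count grows polynomially with $d_\infty$. This ratio is at least the exponential of the mutual information gathered over the look-ahead. More recently, \citet{kong} proved finite-time bounds for a variant of POMCPOW that partitions the observation space, under regularity and coverage assumptions. \citet{tan} bound the regret of a particle-based agent under a Doeblin condition, with observation densities bounded above and below. These analyses all proceed by controlling the error in the value estimates. In our setting that error can be a constant fraction of the value (Section~\ref{sec:radio}).

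A different line of work pays for errors with information. \citet{kolter} add an exploration bonus to the reward and prove near Bayes-optimality on most steps. \citet{chen} do the same for POMDPs with finitely many hidden states that evolve deterministically, under a monotonicity assumption. Their bonus is the expected $L_1$ change in the belief. The same quantity appears in our Lemma~\ref{lem:refresh}, where it bounds the error of a planner that has no bonus. Summing such errors with the Pinsker and Cauchy--Schwarz inequalities is the method of \citet{russo} for Thompson sampling.

We use two other known ideas. The optimum of a sampled problem is optimistic on average \citep{mak}, and a finite-horizon value can serve as a Lyapunov function for receding horizon control \citep{grimm}. The new step is to take the \emph{expected value of the planner's own estimate} as the Lyapunov function and to bound the effect of redrawing its particles.

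\section{Background} \label{sec:background}

This section defines the problems and the measure of information. Logarithms are natural.

\subsection{POMDPs}

The state and observation spaces are standard Borel spaces. The action set $\A$ is finite, with $|\A|\ge2$, except in Corollary~\ref{cor:actions}. The initial state has law $b_0$. When action $a$ is taken in state $s$, the agent pays $c(s,a)\in[0,1]$, the next state $s'$ is drawn from $\T(\cdot\mid s,a)$, and an observation is drawn with density $\Z(o\mid s,a,s')$ with respect to a $\sigma$-finite measure $do$. Discrete observations correspond to counting measure.

A history $h$ is a sequence of actions and observations. We write $h_t$ for the history at time $t$, so that $h_0$ is empty, and $hao$ for $h$ extended by one step. We allow $c$, $\T$ and $\Z$ to depend measurably on $h$ and omit this from the notation. Fully observed variables can then be kept in the history, and $s$ is only the hidden part of the state. The hidden dynamics are \emph{deterministic} if every $\T(\cdot\mid s,a)$ is a point mass. This includes static unknown parameters of a stochastic, fully observed system.

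A history is \emph{feasible} if each of its observations has positive predictive density. Under every policy the history is almost surely feasible, and Bayes' rule then defines the belief $b_h$. The optimal expected cost from $h$, with discount factor $\gamma$, is $V^*(h)$.

We consider two objectives. In a \emph{discounted problem}, $\gamma<1$. In a \emph{goal problem}, $\gamma=1$ and there is a set of terminal histories, closed under extension. The cost is 1 at nonterminal histories and 0 at terminal ones, and penalties are modeled as delays. We write $\tau$ for the first time at which the history is terminal, and
\[
J_n=\E\min(\tau,n),\qquad J=\E\tau=\lim_{n\to\infty}J_n .
\]
In a discounted problem we set $\tau=\infty$.

\begin{definition}[Recoverable problem]
For a positive integer $B$, a goal problem is \emph{$B$-recoverable} if $V^*(h)\le B$ for every feasible history $h$.
\end{definition}

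\subsection{Information Gain}

\begin{definition}[Information gain]
Let $s\sim b_h$, and let $s'$ and $o$ result from taking action $a$. The \emph{information gain} $\iota(h,a)$ is the smaller of $1/2$ and the mutual information between $(s,s')$ and $o$. The information that an agent gains in its first $n$ steps is
\[
I_n=\E\sum_{t<\min(\tau,n)}\iota(h_t,a_t),\qquad\text{and}\qquad I=\lim_{n\to\infty}I_n .
\]
\end{definition}

Only actions that the agent really takes contribute to $I_n$. Because of the cap, no observation contributes more than $1/2$, however precise it is. Removing the cap can only increase $I_n$, so the upper bounds below also hold for ordinary mutual information.

\section{Algorithms} \label{sec:algorithms}

This section describes the planner and states its guarantees.

\subsection{Particle Filter Trees with Replanning}

At every real time step, the agent calls \textsc{Plan} in Algorithm~\ref{alg:pft}, executes the returned action and discards the tree. A node of the tree holds a history, a list of states $\bs=(s_1,\dots,s_m)$ and a list of weights $\bw$. The procedure $G_{\rm PF}$ is the generative model of an MDP on such nodes, which we call the \emph{particle MDP}.

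\begin{algorithm}[ht]
\caption{Particle filter tree with replanning} \label{alg:pft}
\begin{algorithmic}[1]
\Procedure{Plan}{$h$}
  \State draw $s_1,\dots,s_m$ independently from $b_h$
  \State $\bw\gets(1/m,\dots,1/m)$
  \State \textbf{return} the action found by a depth $D$ search from $(h,\bs,\bw)$ using $G_{\rm PF}$
\EndProcedure
\Procedure{$G_{\rm PF}$}{$h,\bs,\bw,a$}
  \State draw $s_i'\sim\T(\cdot\mid s_i,a)$ independently for $i\in1:m$
  \State select an index $j$ with probability $w_j$
  \State draw $o\sim\Z(\cdot\mid s_j,a,s_j')$ \label{lin:obs}
  \State $w_i'\gets w_i\,\Z(o\mid s_i,a,s_i')$ for $i\in1:m$, then normalize $\bw'$
  \State \textbf{return} the node $(hao,\bs',\bw')$ and the cost $\sum_iw_i\,c(s_i,a)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

This is the scheme of PFT-DPW, with a particular particle filter and with the search left open. As in the particle belief MDP of \citet{lim23}, there is no resampling. In line~\ref{lin:obs} the observation comes from one of the propagated particles, whereas they simulate a separate transition for it. The two models coincide when the hidden dynamics are deterministic.

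For nonnegative weights, not necessarily normalized, define $\hat V_0=0$ and
\begin{align}
\hat Q_d(h,\bs,\bw,a)&=\sum_iw_i\,c(s_i,a)+\gamma\,\E_{\bs'}\int\hat V_{d-1}\Big(hao,\bs',\big(w_i\Z(o\mid s_i,a,s_i')\big)_i\Big)\,do, \label{eq:rec}\\
\hat V_d(h,\bs,\bw)&=\min_a\hat Q_d(h,\bs,\bw,a). \nonumber
\end{align}
By induction these functions are positively homogeneous in $\bw$. For normalized weights, \eqref{eq:rec} is therefore the Bellman recursion of the particle MDP, and the values lie in $[0,R_d]$, where $R_d=\sum_{t<d}\gamma^t$.

\begin{definition}[Search error]
A search has \emph{error} $\eta$ if, from every root, the action $\hat a$ that it returns satisfies $\E\,\hat Q_D(h,\bs,\bw,\hat a)\le\hat V_D(h,\bs,\bw)+\eta$. It is \emph{exact} if $\eta=0$.
\end{definition}

The error is measured in the particle MDP, so it says nothing about the true values. Sparse sampling achieves any $\eta>0$ with a fixed number of observation branches per action node, polynomial in $D$, $1/\eta$ and $\log|\A|$ (Remark~\ref{rem:search}).

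\subsection{Goal Problems}

The main result bounds the time to the goal by the information gained on the way.

\begin{restatable}[Time to the goal]{theorem}{goalthm} \label{thm:goal}
Run Algorithm~\ref{alg:pft} on a $B$-recoverable goal problem with depth $D\ge2$, $m$ particles and search error $\eta$. Let
\[
\epsilon=\eta+\frac{B}{D-1}+D\sqrt{\frac{\log|\A|}{2m}} .
\]
Then, for every $n$,
\begin{equation} \label{eq:main}
(1-\epsilon)J_n\le V^*(h_0)+D\sqrt{2J_nI_n}.
\end{equation}
In particular, if
\begin{equation} \label{eq:params}
D=6B+1,\qquad m\ge18D^2\log|\A|,\qquad\eta\le1/6,
\end{equation}
then $J_n\le4V^*(h_0)+8D^2I_n$ for every $n$.
\end{restatable}

The proof is in Appendix~\ref{sec:proof}, and its outline is short. Let $U(h)$ be the planner's estimate of the remaining time, averaged over its particles. This lies between 0 and $V^*(h)$. If the agent moved to a child node of its own tree, the estimate would fall by about one per step. Instead it draws new particles from the new belief. We couple the new particles with the reweighted old ones so that the lists differ in a fraction of their mass that is controlled by the change in the true belief. Since $\hat V$ is Lipschitz in the weights, $U$ falls on average by at least $1-\epsilon-D\sqrt{2\iota}$. The argument never needs $U$ to be close to $V^*$.

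The factor 4 can be traded against the information term. For $\epsilon<1/2$, inequality \eqref{eq:main} implies $(1-2\epsilon)J_n\le V^*(h_0)+D^2I_n/(2\epsilon)$. The following corollary bounds $I_n$ in terms of the problem.

\begin{corollary} \label{cor:info}
Consider a $B$-recoverable goal problem and parameters satisfying \eqref{eq:params}.
\begin{enumerate}
\item[(a)] If $I_n\le H+J_n/(16D^2)$ for every $n$, then $J\le8V^*(h_0)+16D^2H$.
\item[(b)] If the hidden dynamics are deterministic and $b_0$ is discrete with entropy $H$, then $J\le4V^*(h_0)+8D^2H$. With $N$ hidden states, $H\le\log N$.
\item[(c)] Let the hidden dynamics be deterministic, and let the initial state $\theta$ have any law on the unit ball of $\mathbb R^{k}$. Suppose that each observation consists of a flag announcing the goal and a vector $f(h,a,\theta)+\sigma\xi$ of any dimension, where $\xi$ is independent standard Gaussian noise, $0<\sigma\le1$, and $f$ is 1-Lipschitz in $\theta$. Then
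\[
J\le8V^*(h_0)+16D^2\big(k\log(12D/\sigma)+\log(64D^2)\big).
\]
\end{enumerate}
\end{corollary}

Part (a) allows random hidden dynamics, provided that information arrives slowly in the long run. In parts (b) and (c), for a given $B$, the same number of particles serves for all $N$, $k$ and $\sigma$.

\subsection{Discounted Problems}

Without recoverability, an early mistake can be permanent. We can still bound how far the agent is from optimal at the histories it visits. Let $V^\pi(h_t)$ be the expected discounted cost that Algorithm~\ref{alg:pft} incurs from time $t$ onward, given $h_t$.

\begin{restatable}[Discounted cost]{theorem}{discthm} \label{thm:disc}
Run Algorithm~\ref{alg:pft} on a discounted problem with depth $D\ge1$, $m$ particles and search error $\eta$, and let $R=1/(1-\gamma)$. For every $n\ge1$,
\[
\frac1n\sum_{t<n}\E\big[V^\pi(h_t)-V^*(h_t)\big]\le R\Big(\eta+\gamma^D+R\sqrt{\tfrac{\log|\A|}{2m}}\Big)+R^2\sqrt{\frac{2I_n}{n}}+\frac{R^2}{n}.
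\]
\end{restatable}

Whenever $I_n=o(n)$, the long-run average suboptimality is therefore at most $\delta$ with $O(R^4\delta^{-2}\log|\A|)$ particles and suitable $D$ and $\eta$. QMDP has no such property: in a discounted version of the two-door problem, with $\gamma$ close to 1, it gains no information and remains suboptimal forever.

\subsection{Continuous Actions and Determinized Scenarios}

For continuous actions, the planner can give each belief node a menu of $k_a$ actions, drawn independently from a sampler that depends only on the history. We assume a version, at a single scale, of the regularity hypothesis of \citet{auger}.

\begin{corollary} \label{cor:actions}
Consider a $B$-recoverable goal problem with a standard Borel action space and Borel $V^*$. Suppose that, at every feasible nonterminal history, a sampled action satisfies $1+\E_oV^*(hao)\le V^*(h)+1/4$ with probability at least $p_a>0$. Use menus of size $k_a=\lceil\log(4B)/p_a\rceil$, depth $D=12B+7$, $m\ge18D^2\log k_a$ particles and search error at most $1/6$. Then $J_n\le8V^*(h_0)+8D^2I_n$ for every $n$.
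\end{corollary}

The theorems also apply to DESPOT when it is run without regularization, with zero leaf cost and with search error $\eta$, on a problem with discrete observations. To see this, include all future random numbers in the hidden state. A particle is then a scenario, $\Z$ takes only the values 0 and 1, and the particle MDP is the DESPOT tree. No assumption on the size of a good policy is needed. In this case $\iota$ is the capped \emph{entropy} of the observation, sensor noise included. Likelihood weighting replaces this entropy by the mutual information with the state, which can be small even when the observation is continuous.

\subsection{Requirements}

The guarantees have three requirements that deserve comment. First, the planner must sample from the current belief. This is the task of a separate filter, which runs once per real step and may be far more expensive than the filter in the tree. If its expected total variation error given the history is at most $\zeta$, both theorems hold with $\eta+2R_D\zeta$ in place of $\eta$ (Remark~\ref{rem:filter}). We do not bound the cost of that filter.

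Second, the particle MDP must be searched to error $\eta$. The cost of sparse sampling does not depend on the state space, the observation space or the precision of the sensor, but it is exponential in $D$. We make no claim about the error of the upper confidence search in PFT-DPW at a given budget.

Third, Theorem~\ref{thm:goal} bounds $J$ only if information eventually arrives slowly. This excludes the precise tracking of a target that moves randomly. The next section shows that the planner can indeed fail without this condition.

\section{Hard Problems} \label{sec:hard}

Two families of problems show that Theorem~\ref{thm:goal} is sharp for this planner. They are analyzed with exact search and arbitrary tie breaking, so more computation does not remove the failures. Their observations are discrete, and appending independent uniform noise makes them continuous without changing any value. Table~\ref{tab:results} summarizes the results.

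\begin{table}[ht]
\centering
\caption{Expected time to the goal in $B$-recoverable problems at depth $6B+1$. The first row holds for every problem. Each other row holds for some problem, in the range of parameters given in its theorem.} \label{tab:results}
\begin{tabular}{lllll}
\toprule
Theorem & Resampling & Particles & Information & Time $J$\\
\midrule
\ref{thm:goal} & none & $m\ge882B^2\log|\A|$ & any & $O(B+B^2I)$\\
\ref{thm:keypad} & none & $m\le\frac1{37}B^2\log(|\A|-1)$ & $I\le1/2$ & $\frac15|\A|^{\Omega(B^2\log|\A|/m)}$\\
\ref{thm:radio}(a) & none & $m\ge2$ & $I_n\le1+O(J_n/B^2)$ & $e^{\Omega(m)}$\\
\ref{thm:radio}(b) & multinomial & $m\ge B^2$ & $I\le1$ & $e^{\Omega(m)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Keypad}

In the Keypad problem, the agent can type one of $q$ digits or press \emph{go}. The current code is the string of the last $r$ digits typed, padded initially with a fixed digit. The hidden state is static and assigns an independent fair bit to each of the $q^r$ codes. Typing reveals nothing. Pressing \emph{go} reveals the bit of the current code. If the bit is 0 the goal is reached, and if it is 1 the goal is reached after $B$ further steps, whatever the agent does.

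All codes are equally good, so it is optimal to press \emph{go} at once. Among $m$ particles, however, some code looks lucky by chance, and the planner starts to type it. At the next step it has new particles and prefers another code.

\begin{restatable}[Too few particles]{theorem}{keypadthm} \label{thm:keypad}
Let $q\ge2$, $B$ and $m$ be positive integers with $B\log q\le m\le B^2(\log q)/37$. The Keypad problem with $r=\lfloor B^2(\log q)/(37m)\rfloor$ is $B$-recoverable and has $q+1$ actions. On it, Algorithm~\ref{alg:pft} with exact search and any depth $D\ge B+1$ has $I\le1/2$ and
\[
J\ge\frac15\exp\Big(\frac{B^2\log^2q}{5476\,m}\Big).
\]
\end{restatable}

Fix $B\ge74$, take $m=\lfloor B^2(\log q)/37\rfloor$ and let $q$ grow. Then $J\to\infty$ while $B$ and $I$ stay bounded. The particle count in \eqref{eq:params} is therefore optimal up to a constant factor. With three actions and $m$ of order $B^{2-\alpha}$, where $0<\alpha<1$, the time is $\exp(\Omega(B^\alpha))$.

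\subsection{Radio} \label{sec:radio}

In the Radio problem, the hidden state consists of a static label $u$ uniform on $\{1,\dots,M\}$, a static fair bit $y$, and a fair sign $z$ that is redrawn at every step. All three are independent. Initially the two actions are \emph{listen} and \emph{go}. Listening returns a sign $o$ with probability $(1+\kappa oz')/2$, where $z'$ is the newly drawn sign. The action \emph{go} reveals $u$, and on the next step the two actions become the two guesses of $y$. A correct guess reaches the goal, and a wrong guess reaches it after $B$ further steps.

Neither the radio nor the label says anything about $y$, so the optimal time is $2+B/2$. The planner sees things differently, because a label shared by no other particle appears to reveal $y$. A given particle shares its label with probability at most $m/M$, so the expected estimate is at most $2+Bm/M$. Accurate values thus require $m=\Omega(M)$ for large $B$. When $\kappa=0$ we have $I\le1$, and Theorem~\ref{thm:goal} applies with a particle count that does not depend on $M$.

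When $\kappa>0$, the radio appears useful. If two particles share a label and disagree about $y$, listening perturbs their weights and seems to break the tie. The apparent gain is of order $B\kappa$, while the information gained is of order $\kappa^2$. This resembles the attraction of curiosity-driven agents to noise \citep{burda}, although the planner has no exploration bonus. \emph{Multinomial resampling} has the same effect. By this we mean that $G_{\rm PF}$ ends by replacing the weighted list with $m$ independent draws from it, with equal weights.

\begin{restatable}[Irrelevant information and resampling]{theorem}{radiothm} \label{thm:radio}
Let $B\ge100$, $m\ge2$ and $M=m$. The Radio problem is $B$-recoverable. Run Algorithm~\ref{alg:pft} on it with exact search and any depth $D\ge B+2$.
\begin{enumerate}
\item[(a)] If $\kappa=44/B$, then $I_n\le1+1936J_n/B^2$ for every $n$, and $J\ge e^{m/968}$.
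\item[(b)] If $\kappa=0$, $m\ge B^2$ and the tree uses multinomial resampling, then $I\le1$ and $J\ge e^{m/968}$.
\end{enumerate}
\end{restatable}

Suppose that a bound $J_n\le C_1+C_2I_n$ held for all $B$-recoverable problems with two actions and all large $m$, with $C_1$ and $C_2$ depending only on $B$. If $C_2<B^2/1936$, the first inequality in (a) would bound $J$ independently of $m$, contradicting the second. The price per nat in Theorem~\ref{thm:goal} is therefore optimal up to a constant factor. Part (a) shows the same for the rate allowed in Corollary~\ref{cor:info}(a).

\section{Conclusion} \label{sec:conclusion}

Weighted particles need not prevent belief collapse in order to be useful. Without resampling, they tie the collapse to information that the agent really receives, and replanning then limits the damage. In recoverable goal problems with finitely many actions, given samples of the current belief and an accurate search, $O(B^2\log|\A|)$ particles give a time to the goal that is linear in the information gained, at $O(B^2)$ steps per nat. Neither order can be improved for this planner.

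Two questions remain open. Our results do not cover POMCPOW, whose particle sets grow during the search. They also do not cover low-variance resampling, which leaves equal weights unchanged and so escapes the example in Theorem~\ref{thm:radio}(b). A substitute for Lemma~\ref{lem:lip} is the main missing step in that case.

\begin{thebibliography}{99}

\bibitem[Auger et~al.(2013)]{auger} Auger, D.; Cou\"etoux, A.; and Teytaud, O. 2013. Continuous upper confidence trees with polynomial exploration -- consistency. In \emph{ECML PKDD}.

\bibitem[Burda et~al.(2019)]{burda} Burda, Y.; Edwards, H.; Pathak, D.; Storkey, A.; Darrell, T.; and Efros, A.~A. 2019. Large-scale study of curiosity-driven learning. In \emph{ICLR}.

\bibitem[Chen et~al.(2016)]{chen} Chen, M.; Frazzoli, E.; Hsu, D.; and Lee, W.~S. 2016. POMDP-lite for robust robot planning under uncertainty. In \emph{ICRA}. arXiv:1602.04875.

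\bibitem[Grimm et~al.(2005)]{grimm} Grimm, G.; Messina, M.~J.; Tuna, S.~E.; and Teel, A.~R. 2005. Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Transactions on Automatic Control} 50(5).

\bibitem[Kearns et~al.(2002)]{kearns} Kearns, M.; Mansour, Y.; and Ng, A.~Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49.

\bibitem[Kolter and Ng(2009)]{kolter} Kolter, J.~Z., and Ng, A.~Y. 2009. Near-Bayesian exploration in polynomial time. In \emph{ICML}.

\bibitem[Kong and Indelman(2026)]{kong} Kong, D., and Indelman, V. 2026. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703.

\bibitem[Lim et~al.(2020)]{lim20} Lim, M.~H.; Tomlin, C.~J.; and Sunberg, Z.~N. 2020. Sparse tree search optimality guarantees in POMDPs with continuous observation spaces. In \emph{IJCAI}. arXiv:1910.04332.

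\bibitem[Lim et~al.(2023)]{lim23} Lim, M.~H.; Becker, T.~J.; Kochenderfer, M.~J.; Tomlin, C.~J.; and Sunberg, Z.~N. 2023. Optimality guarantees for particle belief approximation of POMDPs. \emph{Journal of Artificial Intelligence Research} 77. arXiv:2210.05015.

\bibitem[Littman et~al.(1995)]{littman} Littman, M.~L.; Cassandra, A.~R.; and Kaelbling, L.~P. 1995. Learning policies for partially observable environments: scaling up. In \emph{ICML}.

\bibitem[Mak et~al.(1999)]{mak} Mak, W.-K.; Morton, D.~P.; and Wood, R.~K. 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters} 24.

\bibitem[McDiarmid(1989)]{mcdiarmid} McDiarmid, C. 1989. On the method of bounded differences. In \emph{Surveys in Combinatorics}.

\bibitem[Russo and Van~Roy(2016)]{russo} Russo, D., and Van~Roy, B. 2016. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research} 17.

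\bibitem[Silver and Veness(2010)]{silver} Silver, D., and Veness, J. 2010. Monte-Carlo planning in large POMDPs. In \emph{NIPS}.

\bibitem[Somani et~al.(2013)]{somani} Somani, A.; Ye, N.; Hsu, D.; and Lee, W.~S. 2013. DESPOT: online POMDP planning with regularization. In \emph{NIPS}.

\bibitem[Sunberg and Kochenderfer(2018)]{sunberg} Sunberg, Z.~N., and Kochenderfer, M.~J. 2018. Online algorithms for POMDPs with continuous state, action, and observation spaces. In \emph{ICAPS}. arXiv:1709.06196.

\bibitem[Tan and Xu(2026)]{tan} Tan, K., and Xu, Z. 2026. From POMDP theory to deep RL with particle filters. arXiv:2610.27575.

\bibitem[Wang et~al.(2012)]{wang} Wang, Y.; Won, K.~S.; Hsu, D.; and Lee, W.~S. 2012. Monte Carlo Bayesian reinforcement learning. In \emph{ICML}. arXiv:1206.6449.

\bibitem[Yang and Barron(1999)]{yang} Yang, Y., and Barron, A. 1999. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics} 27(5).

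\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{thm:goal} and \ref{thm:disc}} \label{sec:proof}

We use two standard inequalities. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, where total variation is normalized to lie in $[0,1]$. The bounded differences inequality \citep{mcdiarmid} concerns a function $F$ of $m$ independent variables that changes by at most $L$ when one variable is changed. It states that
\[
\E e^{\lambda(\E F-F)}\le e^{\lambda^2mL^2/8}\qquad\text{and}\qquad\Prob(F\le\E F-x)\le e^{-2x^2/(mL^2)}
\]
for all real $\lambda$ and all $x\ge0$. Hoeffding's inequality is the case of an average.

\begin{definition}[Expected estimate]
For a feasible history $h$, let $\bs$ consist of $m$ independent draws from $b_h$, and let $\bar\bw=(1/m,\dots,1/m)$. Define
\[
U_d(h)=\E\,\hat V_d(h,\bs,\bar\bw),\qquad U_d(h,a)=\E\,\hat Q_d(h,\bs,\bar\bw,a),\qquad c(h,a)=\int c(s,a)\,b_h(ds).
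\]
\end{definition}

\begin{lemma}[Changing the particles] \label{lem:lip}
For any two lists $(\bs,\bw)$ and $(\tilde\bs,\tilde\bw)$ with nonnegative weights,
\[
\hat V_d(h,\tilde\bs,\tilde\bw)-\hat V_d(h,\bs,\bw)\le R_d\sum_i\Big(\tilde w_i-\min(w_i,\tilde w_i)\,\mathbf 1\{s_i=\tilde s_i\}\Big).
\]
The same inequality holds for $\hat Q_d$ with any fixed action.
\end{lemma}

\begin{proof}
We first show that $\hat V_d$ and $\hat Q_d$ have two properties.
\begin{enumerate}
\item[(i)] They do not depend on the state of a particle whose weight is zero.
\item[(ii)] Adding $\delta_i\ge0$ to each weight $w_i$ increases them by an amount in $[0,R_d\sum_i\delta_i]$.
\end{enumerate}
Both hold for $\hat V_0$. Assume them for $\hat V_{d-1}$. In \eqref{eq:rec} a zero weight stays zero and the other particles move independently of that particle, which gives (i) for $\hat Q_d$. The increase in \eqref{eq:rec} is nonnegative and at most
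\[
\sum_i\delta_i+\gamma R_{d-1}\sum_i\delta_i\,\E\int\Z(o\mid s_i,a,s_i')\,do=R_d\sum_i\delta_i ,
\]
which gives (ii). Taking a minimum over actions preserves both properties.

Now let $v_i=\min(w_i,\tilde w_i)\mathbf 1\{s_i=\tilde s_i\}$. By (ii), $\hat V_d(h,\tilde\bs,\tilde\bw)\le\hat V_d(h,\tilde\bs,\bv)+R_d\sum_i(\tilde w_i-v_i)$. By (i) and then (ii), $\hat V_d(h,\tilde\bs,\bv)=\hat V_d(h,\bs,\bv)\le\hat V_d(h,\bs,\bw)$. The argument for $\hat Q_d$ is identical.
\end{proof}

\begin{lemma}[Optimism and depth] \label{lem:opt}
For every feasible $h$, we have $0\le U_d(h)\le V^*(h)$. In a discounted problem, $U_D(h)\le U_{D-1}(h)+\gamma^{D-1}$. In a $B$-recoverable goal problem with $D\ge2$, $U_D(h)\le U_{D-1}(h)+B/(D-1)$.
\end{lemma}

\begin{proof}
Fix a policy of the POMDP, and let $\alpha_d(h,s)$ be its expected $d$-step cost from history $h$ and state $s$. We claim that $\hat V_d(h,\bs,\bw)\le\sum_iw_i\alpha_d(h,s_i)$. This is clear for $d=0$. If it holds for $d-1$, then \eqref{eq:rec} gives
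\[
\hat Q_d(h,\bs,\bw,a)\le\sum_iw_i\Big(c(s_i,a)+\gamma\,\E\int\Z(o\mid s_i,a,s_i')\,\alpha_{d-1}(hao,s_i')\,do\Big).
\]
Averaging over the policy's action at $h$ proves the claim. Taking the expectation over $\bs$ and the infimum over policies gives $U_d(h)\le V^*(h)$, since costs are nonnegative.

For the other statements, follow an optimal $(D-1)$-step policy of the particle MDP and then take any action. In a discounted problem the last step costs at most $\gamma^{D-1}$. In a goal problem the last step has a cost only if each of the preceding $D-1$ steps cost 1. Its expected cost is therefore at most $\hat V_{D-1}(h,\bs,\bar\bw)/(D-1)$. Average over $\bs$ and use $U_{D-1}(h)\le B$.
\end{proof}

\begin{lemma}[Choosing the action] \label{lem:select}
The action $\hat a$ returned by \textsc{Plan}$(h)$ satisfies
\[
\E\,U_D(h,\hat a)\le U_D(h)+\eta+R_D\sqrt{\frac{\log|\A|}{2m}} .
\]
\end{lemma}

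\begin{proof}
Let $E_a=U_D(h,a)-\hat Q_D(h,\bs,\bar\bw,a)$. By the definition of search error, $\E\,U_D(h,\hat a)\le U_D(h)+\eta+\E\max_aE_a$. By Lemma~\ref{lem:lip}, changing one particle changes $\hat Q_D$ by at most $R_D/m$. Hence, for $\lambda>0$,
\[
\E\max_aE_a\le\frac1\lambda\log\sum_a\E e^{\lambda E_a}\le\frac{\log|\A|}{\lambda}+\frac{\lambda R_D^2}{8m}.
\]
Minimizing over $\lambda$ completes the proof.
\end{proof}

The next lemma compares the reweighted particles in a child node with the new particles that the agent will draw after the real step.

\begin{lemma}[Redrawing the particles] \label{lem:refresh}
For every feasible $h$ and every action $a$, with $o$ drawn from its true predictive law,
\[
c(h,a)+\gamma\,\E_o\,U_{D-1}(hao)\le U_D(h,a)+R_D\sqrt{2\iota(h,a)} .
\]
\end{lemma}

\begin{proof}
Write $x=(s,s')$, and let $\rho(dx)=b_h(ds)\T(ds'\mid s,a)$. The predictive density is $p(o)=\int\Z(o\mid s,a,s')\rho(dx)$. When $p(o)>0$, put $\ell_o(x)=\Z(o\mid s,a,s')/p(o)$. The posterior law of $x$ is $\ell_o\rho$, and its $s'$-marginal is $b_{hao}$. Let $x_i=(s_i,s_i')$, for $i\le m$, be independent with law $\rho$. By \eqref{eq:rec}, Tonelli's theorem and homogeneity,
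\begin{equation} \label{eq:child}
U_D(h,a)\ge c(h,a)+\gamma\int_{p(o)>0}p(o)\,W(o)\,do,\qquad W(o)=\E\,\hat V_{D-1}\Big(hao,\bs',\big(\ell_o(x_i)/m\big)_i\Big).
\end{equation}

Fix $o$ with $p(o)>0$. Independently for each $i$, couple $x_i$ maximally with $\tilde x_i=(\tilde s_i,\tilde s_i')\sim\ell_o\rho$, so that
\[
\Prob(x_i=\tilde x_i,\ x_i\in dx)=\min(1,\ell_o(x))\,\rho(dx).
\]
The states $\tilde s_i'$ are independent draws from $b_{hao}$, so $U_{D-1}(hao)=\E\,\hat V_{D-1}(hao,\tilde\bs',\bar\bw)$. Apply Lemma~\ref{lem:lip} with $\tilde w_i=1/m$ and $w_i=\ell_o(x_i)/m$. Since $x_i=\tilde x_i$ implies $s_i'=\tilde s_i'$, taking expectations gives
\[
U_{D-1}(hao)-W(o)\le R_{D-1}\,\Gamma(o),\qquad\Gamma(o)=1-\int\min(1,\ell_o)^2\,d\rho .
\]
Clearly $0\le\Gamma(o)\le1$. Using $1-v^2\le2(1-v)$ and then Pinsker's inequality,
\[
\Gamma(o)\le2\int(1-\ell_o)_+\,d\rho=2\,\mathrm{TV}(\ell_o\rho,\rho)\le\sqrt{2\,\mathrm{KL}(\ell_o\rho\,\|\,\rho)} .
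\]
The average of this divergence over $o\sim p$ is the mutual information between $x$ and $o$. By Jensen's inequality and $\Gamma\le1$, we obtain $\E_o\Gamma(o)\le\sqrt{2\iota(h,a)}$. Substituting into \eqref{eq:child} and using $\gamma R_{D-1}\le R_D$ proves the lemma.
\end{proof}

Given $h_t$, the planner's particles and its action are independent of the true state. The real observation therefore has the predictive law used in Lemma~\ref{lem:refresh}. Combining Lemmas~\ref{lem:select} and~\ref{lem:refresh}, and writing $\iota_t=\iota(h_t,a_t)$, we obtain
\begin{equation} \label{eq:drift}
\E\big[c(h_t,a_t)+\gamma U_{D-1}(h_{t+1})\,\big|\,h_t\big]\le U_D(h_t)+\eta+R_D\sqrt{\frac{\log|\A|}{2m}}+R_D\,\E\big[\sqrt{2\iota_t}\,\big|\,h_t\big].
\end{equation}
Both theorems follow by summing this inequality.

\goalthm*

\begin{proof}
Here $\gamma=1$ and $R_D=D$. On the event $t<\tau$, inequality \eqref{eq:drift} and Lemma~\ref{lem:opt} give
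\[
1-\epsilon\le U_D(h_t)-\E[U_D(h_{t+1})\mid h_t]+D\,\E\big[\sqrt{2\iota_t}\,\big|\,h_t\big].
\]
Multiply by $\mathbf 1\{t<\tau\}$, take expectations and sum over $t<n$. Since $U_D$ vanishes at terminal histories, the terms in $U_D$ telescope to $U_D(h_0)-\E\,U_D(h_n)$, which is at most $V^*(h_0)$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{t<\min(\tau,n)}\sqrt{2\iota_t}\le\sqrt{2J_nI_n}.
\]
This proves \eqref{eq:main}. Under \eqref{eq:params}, each of the three terms of $\epsilon$ is at most $1/6$. Also $D\sqrt{2J_nI_n}\le J_n/4+2D^2I_n$. Since $J_n$ is finite, it follows that $J_n/4\le V^*(h_0)+2D^2I_n$.
\end{proof}

\discthm*

\begin{proof}
Let $\epsilon'=\eta+\gamma^D+R\sqrt{\log|\A|/(2m)}$ and $e_t=\E[V^\pi(h_t)-U_D(h_t)]$. By Lemma~\ref{lem:opt},
\[
0\le\E[V^\pi(h_t)-V^*(h_t)]\le e_t\le R.
\]
We have $V^\pi(h_t)=\E[c(h_t,a_t)+\gamma V^\pi(h_{t+1})\mid h_t]$. Together with \eqref{eq:drift}, Lemma~\ref{lem:opt} and $R_D\le R$, this gives $e_t\le\gamma e_{t+1}+\epsilon'+R\,\E\sqrt{2\iota_t}$. Summing over $t<n$ and applying the Cauchy--Schwarz inequality,
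\[
(1-\gamma)\sum_{t<n}e_t\le n\epsilon'+R\sqrt{2nI_n}+\gamma(e_n-e_0).
\]
The last term is at most $R$. Multiplying by $R/n$ proves the theorem.
\end{proof}

\begin{remark} \label{rem:search}
For completeness, we recall the argument of \citet{kearns} for the search. Expand every action at every node to depth $D$, generate $k_o$ children of each action node with $G_{\rm PF}$, and back up averages and minima. There are at most $D(k_o|\A|)^D$ action nodes. At each one, the average of the exact values of the children differs from its mean by more than $\eta/(4D)$ with probability at most $2\exp(-k_o\eta^2/(8D^2R_D^2))$. If this happens nowhere, all estimates at the root are within $\eta/4$, and the selected action is within $\eta/2$ of the best. The search therefore has error $\eta$ as soon as
\[
4DR_D(k_o|\A|)^D\exp\big(-k_o\eta^2/(8D^2R_D^2)\big)\le\eta .
\]
\end{remark}

\begin{remark} \label{rem:filter}
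Suppose that the particles are drawn independently from an approximation $\tilde b$, computed from the history and the agent's own randomness, with $\E[\mathrm{TV}(\tilde b,b_h)\mid h]\le\zeta$. Couple each particle maximally with a draw from $b_h$. By Lemma~\ref{lem:lip}, the two lists give values of $\hat Q_D$ that differ, for all actions at once, by at most $R_D$ times the fraction of unequal pairs. The returned action thus has expected error at most $\eta+2R_D\zeta$ for the ideal list. Lemma~\ref{lem:select} uses nothing else about the search.
\end{remark}

\section{Proof of Corollaries \ref{cor:info} and \ref{cor:actions}}

\begin{proof}[Proof of Corollary~\ref{cor:info}]
(a) Theorem~\ref{thm:goal} gives $J_n\le4V^*(h_0)+8D^2H+J_n/2$. Rearrange and let $n\to\infty$.

(b) Let $\theta$ be the initial state. Given $h_t$ and $a_t$, the pair of current and next states is a function of $\theta$. Hence $\E\,\iota_t$ is at most the conditional mutual information between $\theta$ and the next observation, given $h_t$ and $a_t$. By the chain rule, these quantities sum to at most the entropy of $\theta$.

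(c) We use the covering argument of \citet{yang}. Let $\delta=\sigma/(4D)$ and $\beta=1/(64D^2)$. Take a $\delta$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(3/\delta)^k$, and let $\bar\theta$ be a point of $\mathcal N$ nearest to $\theta$. Let $\phi_t(\vartheta)$ be the Gaussian density of the vector observed at step $t$ under the initial state $\vartheta$.

For any predictive density $p'(o\mid h,a)$, the mutual information of a step is at most $\E\log(\Z/p')$, because the difference is a Kullback--Leibler divergence. Choose $p'$ to raise the flag with probability $\beta$ and, independently, to predict the vector by the mixture over $\vartheta\in\mathcal N$ with weights proportional to $\prod_{j<t}\phi_j(\vartheta)$. The product of the mixture densities over the steps $t<\min(\tau,n)$ telescopes to
\[
\frac1{|\mathcal N|}\sum_{\vartheta\in\mathcal N}\prod_t\phi_t(\vartheta)\ge\frac1{|\mathcal N|}\prod_t\phi_t(\bar\theta).
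\]
The flag is raised at most once in these steps, and $\Z\le\phi_t(\theta)$ at each of them. Therefore
\[
I_n\le\log|\mathcal N|+\log\frac1\beta+J_n\log\frac1{1-\beta}+\E\sum_{t<\min(\tau,n)}\log\frac{\phi_t(\theta)}{\phi_t(\bar\theta)} .
\]
Given $\theta$, $h_t$ and $a_t$, each term of the last sum has mean $\|f(h_t,a_t,\theta)-f(h_t,a_t,\bar\theta)\|^2/(2\sigma^2)\le1/(32D^2)$. Also $\log\frac1{1-\beta}\le2\beta=1/(32D^2)$. Part (a) now applies with $H=k\log(12D/\sigma)+\log(64D^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:actions}]
Append to each observation $k_a$ independent uniform random numbers that determine the next menu, and let an action be an index into the current menu. Given the first menu, this is a POMDP with $k_a$ actions, and the planner is Algorithm~\ref{alg:pft} for that POMDP. The appended numbers are independent of the hidden state, so beliefs and information gains are unchanged.

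At a nonterminal history, the gap $1+\E_oV^*(hao)-V^*(h)$ of any action is at most $B$. The smallest gap in a new menu therefore has mean at most $1/4+e^{-p_ak_a}B\le1/2$. Under the policy that selects this entry, $V^*$ falls by at least $1/2$ per step in expectation. By telescoping, its expected time to the goal, averaged over the current menu, is at most $2V^*(h)$. Given any current menu, it is at most $1+2B$.

The new problem is thus $(2B+1)$-recoverable, and $6(2B+1)+1=D$. Apply Theorem~\ref{thm:goal} and average over the first menu.
\end{proof}

\section{Proof of Theorem \ref{thm:keypad}}

\keypadthm*

\begin{proof}
The assumptions imply $B\ge37$ and $1\le r\le B/37$. Before \emph{go} is pressed the optimal time is $1+B/2$, and afterwards it is at most $B$, so the problem is $B$-recoverable. Only the step \emph{go} is informative, so $I\le1/2$. Put $\Delta=r/B$ and $\mu=m\Delta^2$. From the choice of $r$,
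\[
37\mu\le r\log q\qquad\text{and}\qquad\mu\ge\frac{B^2\log^2q}{74^2\,m}.
\]
It suffices to show that, as long as the agent has only typed, it presses \emph{go} with probability at most $5e^{-\mu}$ at each step. This gives $J\ge e^\mu/5$. We may assume that $\mu\ge1$, since the bound on the probability is trivial otherwise.

While the agent types, its belief is the prior. For a code $g$, let $X_g$ be the fraction of particles that assign it the bit 1. The $X_g$ are independent averages of $m$ fair bits. If $g_0$ is the current code, the value of \emph{go} in the particle MDP is $1+BX_{g_0}$, because $D\ge B+1$. Typing the $r$ digits of $g$ and then pressing \emph{go} has value at most $r+1+BX_g$, since truncation at depth $D$ can only lower a cost. Thus \emph{go} is selected only if $X_{g_0}\le\min_gX_g+\Delta$. This requires
\begin{equation} \label{eq:events}
X_{g_0}\le\tfrac12-\Delta\qquad\text{or}\qquad\min_gX_g>\tfrac12-2\Delta .
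\end{equation}
The first event has probability at most $e^{-2\mu}$ by Hoeffding's inequality.

For the second event, let $p_*=\Prob(X_g\le\frac12-2\Delta)$. If the $m$ bits had mean $\frac12-3\Delta$, their average would be at most $\frac12-2\Delta$ with probability at least $1-e^{-2\mu}\ge\frac12$. The likelihood ratio of these biased bits to fair bits has second moment $(1+36\Delta^2)^m\le e^{36\mu}$ under the fair law. The Cauchy--Schwarz inequality gives $p_*\ge e^{-36\mu}/4$. Since $q^r\ge e^{37\mu}$, the second event in \eqref{eq:events} has probability
\[
(1-p_*)^{q^r}\le\frac1{q^rp_*}\le4e^{-\mu}.
\]
The two probabilities sum to at most $5e^{-\mu}$.
\end{proof}

\section{Proof of Theorem \ref{thm:radio}}

\radiothm*

\begin{proof}
The optimal time is at most $2+B/2$ before the guess and at most $B$ after it, so the problem is $B$-recoverable. The step \emph{go} and the guess contribute at most $1/2$ each to $I_n$. The mutual information of a listening step is the divergence of a coin with bias $(1+\kappa)/2$ from a fair coin, which is at most $\kappa^2$. This proves both information bounds.

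While the agent listens, $(u,y)$ remains uniform. Let $n_{uy}$ be the number of particles at the root with label $u$ and bit $y$. Call a label \emph{tied} if $n_{u0}=n_{u1}=1$, and let $Y$ be the number of tied labels. Each label is tied with probability
\[
m(m-1)\Big(\frac1{2m}\Big)^2\Big(1-\frac1m\Big)^{m-2}=\frac14\Big(1-\frac1m\Big)^{m-1}\ge\frac1{4e}>\frac1{11}.
\]
Changing one particle changes $Y$ by at most 2. By the bounded differences inequality,
\[
\Prob(Y\le m/22)\le e^{-m/968}.
\]
We show in each case that \emph{listen} is strictly better than \emph{go} in the particle MDP whenever $Y>m/22$. The agent then selects \emph{go} with probability at most $e^{-m/968}$ at each step, and $J\ge e^{m/968}$. Throughout, let
\[
\Lambda=\frac1m\sum_u\min(n_{u0},n_{u1}).
\]

(a) After \emph{go}, the best guess is the bit with the larger weight. Since $D\ge B+2$, the value of \emph{go} is $2+B\Lambda$. Now consider listening once and then selecting \emph{go}. By \eqref{eq:rec}, this plan has value at most
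\[
3+\frac Bm\sum_u\E\min(W_{u0},W_{u1}),
\]
where $W_{uy}$ is the sum of $1+\kappa oz_i'$ over the particles with label $u$ and bit $y$, and $o,z_1',\dots,z_m'$ are independent fair signs. The summands are independent and equal $1\pm\kappa$ with equal probability. By Jensen's inequality, $\E\min(W_{u0},W_{u1})\le\min(n_{u0},n_{u1})$ for every label. For a tied label the expectation equals $1-\kappa/2$. Hence the value of \emph{listen} minus the value of \emph{go} is at most
\[
1-\frac{B\kappa Y}{2m}=1-\frac{22Y}{m}<0 .
\]

(b) After \emph{go} reveals $u$, the $m$ new particles are drawn from those with label $u$. The fraction of them with $y=1$ is unbiased and has standard deviation at most $1/(2\sqrt m)\le1/(2B)$. The function $\min(v,1-v)$ is concave and 1-Lipschitz, so the value of \emph{go} lies in $[3/2+B\Lambda,\ 2+B\Lambda]$. The upper bound also holds at smaller depths.

Listening leaves the weights equal, and resampling then produces counts $n'_{uy}$ with means $n_{uy}$. The value of \emph{listen} is therefore at most $3+\frac Bm\sum_u\E\min(n'_{u0},n'_{u1})$. Again each term is at most $\min(n_{u0},n_{u1})$. For a tied label,
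\[
\E\min(n'_{u0},n'_{u1})\le\E\,n'_{u0}-\E\big[n'_{u0}\mathbf 1\{n'_{u1}=0\}\big]=1-\Big(1-\frac1m\Big)^{m-1}\le1-\frac1e .
\]
Hence the value of \emph{listen} minus the value of \emph{go} is at most
\[
\frac32-\frac{BY}{em}<\frac32-\frac{100}{22e}<0 . \qedhere
\]
\end{proof}

\end{document}
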